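\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\Db}{D^*_{\mathrm{b}}}
\newcommand{\Di}{D^*_{\mathrm{i}}}
\allowdisplaybreaks

\begin{document}

\title{Private Information Retrieval from Decentralized Uncoded Caching Databases with Unknown Cache Contents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-round private information retrieval (PIR) from a data center holding $K$ files and $N$ non-colluding databases, each of which caches every packet independently with probability $\mu$. If the user knows what was cached, the optimal normalized download cost is known, and it tends to $1$ as $N$ grows. We ask what happens if the user does not know. When only each database knows its own content, we find exactly when caching helps. For one-bit packets, $K\ge2$ and every $N\ge1$, the cost is below the trivial value $K$ if and only if $K>1+2\min\{\frac{1-\mu}{\mu},\log_2\frac1\mu\}$. For fixed $\mu$ and any fixed packet size, the cost is $\Omega(\sqrt K)$ however many databases there are. It is at most $K(1-\mu)^N+O(\sqrt{K\log K})$ for every $N$, and it is $\Theta(\sqrt K)$ once $N$ exceeds a threshold of size $2^{O(\sqrt K)}$. When the data center also knows the cache contents, we determine the cost within a factor of $2$ for all parameters, in terms of the CEO problem under logarithmic loss. For fixed $\mu$ and packet size it is then $\Theta(K(1-\mu)^N+\log K)$. All lower bounds hold for arbitrary nonlinear schemes.
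\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{Chor}, a user obtains one of $K$ files from several databases, and no single database may learn which one. The figure of merit is the number of downloaded bits per desired bit. Sun and Jafar \cite{SJ} showed that its minimum for $n$ replicated databases is $1+\frac1n+\dots+\frac1{n^{K-1}}$. Databases with limited uncoded storage, filled by a central planner, were subsequently treated in \cite{Attia,Woolsey,Hetero}.

Decentralized caching \cite{MN} does without the planner: every cache keeps its own random fraction $\mu$ of the library. Wei, Arasli, Banawan and Ulukus \cite{WABU} brought this placement to PIR. Their user contacts a data center, which has all the files, and $N$ such caching databases. They showed that uniform random placement is optimal and has cost
\begin{align}\label{known}
\sum_{n=1}^{N+1}\binom{N}{n-1}\mu^{n-1}(1-\mu)^{N+1-n}\Big(1+\frac1n+\dots+\frac1{n^{K-1}}\Big)\le K(1-\mu)^N+2 .
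\end{align}
To attain \eqref{known}, the user sorts the bits according to the set of databases that hold them. The user must therefore know the realization of the placement. This is a great deal to know. For $\mu=\frac12$, the list of bits held by one database has as much entropy as the whole library, and none of it is charged in \eqref{known}.

We ask for the download cost when the user is not given this knowledge. Such a user is natural if the databases were filled by listening to a lossy broadcast of the library. We consider two cases. The data center is \emph{blind} if it does not know the placement either, and \emph{informed} if it does, for instance through acknowledgments. Except for this change of knowledge, we keep the single-round retrieval model of \cite{WABU}.

To our knowledge, this question has not been studied. The works on storage-constrained PIR cited above take the storage to be known to the user. In \cite{WBU,Kadhe,ZC}, it is the user who holds partial or noisy content unknown to the databases, and this content costs nothing. The results closest in form to ours concern PIR on a star graph \cite{Sadeh,Shanbhag}, where the cost is $\Theta(\sqrt K)$ because each leaf stores only one file. Our databases may store almost everything, and a square root appears for a different reason. Unknown side information has also been studied, without privacy, in blind index coding \cite{Kao}.

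In this work, we show that the answer depends strongly on who knows the placement. Fix $\mu$ and the packet size, and let the number of databases be unrestricted. The cost is then $1$ if the user knows the placement, $\Theta(\log K)$ if the data center does but the user does not, and $\Theta(\sqrt K)$ if neither does. In the last case, we also find the exact condition under which caching helps at all, and this condition does not involve $N$. The converse rests on one observation: an answer that is sensitive to a packet must also carry entropy about whether that packet was cached. For the achievability, we combine distributed source coding with side information that is hidden from the data center. The order $\sqrt K$ is reached by arranging sums of files on a binary tree, and this uses very many databases. For intermediate $N$, our bounds for the blind case differ by a factor $O(\sqrt{\log K})$.

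\section{System Model}

There are $K\ge2$ independent files $W=(W_1,\dots,W_K)$. Each consists of $L$ independent uniform packets from $\mathbb F_2^B$, where $B\ge 1$ is fixed. Caching individual bits, as in \cite{WABU}, is the case $B=1$. We write $W_b$ for the packet at position $b\in[K]\times[L]$, and $W_{-b}$ for all other packets. We use $\log$ for base $2$ and $h$ for the binary entropy function. We also set
\begin{align}
\bmu=1-\mu,\qquad q=2^B,\qquad \gamma=\frac1B\log\frac1\mu ,\qquad 0<\mu<1 .
\end{align}

In the caching phase, each of DB$_1,\dots,$ DB$_N$, $N\ge 1$, keeps each packet with probability $\mu$, independently of everything else. We call these databases \emph{caches}. The content of DB$_n$ is $Z_n=(Z_{n,b})_b$, where $Z_{n,b}=W_b$ if the packet is kept and $Z_{n,b}=*$ otherwise. This is the independent version of uniform random placement, and it stores $\mu KL+o(L)$ packets with high probability. Let $\mathcal H$ denote the positions kept by all the caches. The data center is DB$_0$. It holds $Z_0=W$ if it is blind, and $Z_0=(W,\mathcal H)$ if it is informed.

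In the retrieval phase, a user who wants $W_\theta$ sends random queries $Q^{[\theta]}=(Q_0^{[\theta]},\dots,Q_N^{[\theta]})$. The user does not know the placement, so
\begin{align}\label{blind}
I(Q^{[\theta]};W,\mathcal H)=0 .
\end{align}
This is the essential departure from \cite{WABU}. Database $n$ returns $A_n^{[\theta]}$, a function of $Q_n^{[\theta]}$ and $Z_n$. Reliability and privacy require, for all $\theta\in[K]$ and $n\in\{0,\dots,N\}$,
\begin{align}
&H(W_\theta\mid Q^{[\theta]},A_{0:N}^{[\theta]})=o(L),\label{rel}\\
&(Q_n^{[\theta]},A_n^{[\theta]},W,\mathcal H)\sim(Q_n^{[1]},A_n^{[1]},W,\mathcal H).\label{priv}
\end{align}
By \eqref{blind}, constraint \eqref{priv} holds exactly when the distribution of $Q_n^{[\theta]}$ does not depend on $\theta$. We drop the superscript from quantities that involve only one database. The normalized downloads are
\begin{align}
D_n=\frac{H(A_n|Q_n)}{LB},\qquad D_{\mathrm c}=\sum_{n=1}^ND_n,\qquad D=D_0+D_{\mathrm c}.
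\end{align}
Costs are achievable if a sequence of schemes with $L\to\infty$ meets them in the limit. We denote the infimum of achievable $D$ by $\Db$ for a blind data center and by $\Di$ for an informed one. Clearly $\Di\le\Db\le K$.

Our results use the following one-packet model. Let $V$ be uniform on $\mathbb F_2^B$. Let $E=(E_1,\dots,E_N)$ be independent erased copies of $V$, each equal to $V$ with probability $\mu$ and to $*$ otherwise. A \emph{test channel} consists of a variable $T$ independent of $(V,E)$ and variables $U=(U_1,\dots,U_N)$, where the $U_n$ are generated independently from the respective pairs $(E_n,T)$. All alphabets are finite. The parameters of a test channel are
\begin{align}\label{param}
\delta=\frac{H(V|U,T)}B,\qquad \kappa=\frac1B\sum_{n=1}^NI(U_n;E_n|V,T),\qquad R=\frac{I(U;E|T)}B=1-\delta+\kappa .
\end{align}
Thus $\delta$ is the uncertainty left about the packet, and $\kappa$ is the part of the rate $R$ that describes the placement. The least price of one bit about the packet is
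\begin{align}\label{cdef}
c=\inf\Big\{\frac{I(U_1;E_1|V)}{I(U_1;V)}:\ V-E_1-U_1 \text{ is a Markov chain},\ I(U_1;V)>0\Big\}.
\end{align}

\section{Main Results and Discussions}

The first theorem gives the exact range in which caching helps.

\begin{theorem}\label{thm1}
For a blind data center and all $N\ge1$, $K\ge2$ and $B\ge1$,
\begin{align}
\Db<K\quad\Longleftrightarrow\quad K>1+2c .
\end{align}
Here $(1-2^{-B})\gamma\le c\le\gamma$. For $B=1$, we have $c=\min\{\bmu/\mu,\log\frac1\mu\}$, so that caching helps exactly when $\mu>\frac23$ if $K=2$, and exactly when $\mu>2^{-(K-1)/2}$ if $K\ge3$.
\end{theorem}

The next two theorems describe the growth of the cost. Let $M=\min\{N,\lceil \ln K/\ln(1/\bmu)\rceil\}$.

\begin{theorem}\label{thm2}
For a blind data center, $K>1+2c$ and every $N\ge1$,
\begin{align}\label{sqrt}
\max\Big\{K\bmu^N,\ \frac12+\sqrt{2cK}\Big\}\le \Db\le K\bmu^N+2\sqrt{K\Big(1+\frac{Mh(\mu)}B\Big)}+2 .
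\end{align}
Moreover, for fixed $\mu$ and $B$ there is $N_K=2^{O(\sqrt K)}$ such that, for all $N\ge N_K$,
\begin{align}\label{tree}
\Db\le3\sqrt{2\gamma K}+O(\log^2K).
\end{align}
\end{theorem}

Let $\mathcal R_N$ be the closure of the set of pairs that are coordinatewise at least the pair $(\delta,R)$ of some test channel.

\begin{theorem}\label{thm3}
Let the data center be informed. If $(D_0,D_{\mathrm c})$ is achievable, then $(D_0/K,D_{\mathrm c})\in\mathcal R_N$. If $(\delta,R)\in\mathcal R_N$, then $(D_0,D_{\mathrm c})=(K\delta+R,R)$ is achievable. Hence, for all parameters,
\begin{align}\label{ceo}
\inf_{\mathcal R_N}\,(K\delta+R)\le\Di\le\inf_{\mathcal R_N}\,(K\delta+2R),
\end{align}
and
\begin{align}\label{logK}
\max\Big\{K\bmu^N,\ \frac\gamma2\ln\frac K{4\gamma}\Big\}\le\Di\le K\bmu^N+\frac{2Mh(\mu)}B+3 .
\end{align}
For fixed $\mu$ and $B$, this gives $\Di=\Theta(K\bmu^N+\log K)$, uniformly in $N$.
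\end{theorem}

The schemes are given in Section~\ref{ach}, and the lower bounds and the evaluation of $c$ in Section~\ref{conv}. We begin with a small case.

\subsection{Motivating Example: $K=3$ and $N=2$}

Let $B=1$. With known placement, the cost is $\frac{17}{18}\mu^2-\frac52\mu+3$ \cite{WABU}, which is below $2$ at $\mu=\frac12$. If neither the user nor the data center knows the placement, the cost is exactly $3$ for all $\mu\le\frac12$, and it drops below $3$ for $\mu>\frac12$.

\subsubsection{Achievability Scheme}

Split each file $W_k$ into three segments $W_{k,1},W_{k,2},W_{k,3}$, labeled in a random order that is hidden from the caches. Fix a test channel. The data center sends random parities, at rate $\delta$, of each of the nine segments. It sends further parities, at rate $1-\delta$, of
\[
W_{1,2}+W_{2,1},\qquad W_{1,3}+W_{3,1},\qquad W_{2,3}+W_{3,2}.
\]
If $W_1$ is desired, the caches describe what they hold of $W_{1,1},W_{2,1},W_{3,1}$ at rate $R$. The user decodes these three segments, and then obtains $W_{1,2}$ and $W_{1,3}$ from the first two sums. The cost is $3\delta+(1-\delta)+R=3-(1-\delta)+\kappa$.

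Now use DB$_1$ only, and let $U_1$ equal $1$ with probability $\frac{1+t}2,\frac{1-t}2,\frac12$ when $E_1=1,0,*$, respectively. As $t\to0$,
\begin{align}\label{weak}
I(U_1;V)=\frac{\mu^2t^2}{2\ln2}+o(t^2),\qquad I(U_1;E_1|V)=\frac{\mu\bmu t^2}{2\ln2}+o(t^2).
\end{align}
For $\mu>\frac12$ and small $t$, we get $\kappa<1-\delta$, and the cost is below $3$.

\subsubsection{Converse Proof}

We outline the argument, which is given in full in Section~\ref{convb}. Let $y_j$ measure how sensitive the answers of the caches are to file $j$. By privacy, $y_j$ does not depend on the request. Label the files so that $y_1\ge y_2\ge y_3$. The three possible requests force the answers to carry at least $1+(1-y_3)+(1-y_2-y_3)$ units of information about the files. They also carry at least $c(y_1+y_2+y_3)$ units about the placement. For $\mu\le\frac12$ we have $c\ge1$, and the total is at least $3$.

\subsection{Further Examples and Numerical Results}

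Take $K=10$, $\mu=\frac12$ and $B=1$, a case plotted in \cite{WABU}. The cost \eqref{known} tends to $1$ as $N$ grows. In contrast, \eqref{lbm} below gives $\Db\ge5$ for every $N$. With one cache and $U_1=E_1$, \eqref{pair} gives $\Db\le8.75$.

Large packets delay the effect but do not remove it. With one-kilobyte packets ($B=8192$), $\mu=\frac12$ and $K=10^6$, Theorem~\ref{thm2} gives $\Db>16$ for every $N$.

\subsection{Remarks}

\begin{remark}
For fixed $N$, both $\Db/K$ and $\Di/K$ tend to $\bmu^N$, as \eqref{known} divided by $K$ does. Ignorance of the placement is therefore free to first order. By comparison, downloading the placement in a preliminary round adds $NKh(\mu)/B$ to the cost. For $N\ge N_K$, the leading terms of our two bounds on $\Db$ differ by a factor of at most $3/\sqrt{1-2^{-B}}$, and by a factor of $3$ when $B=1$ and $\mu\le\frac12$.
\end{remark}

\begin{remark}
By \cite{CW}, $\mathcal R_N$ is the distortion and sum-rate region of the CEO problem under logarithmic loss. Theorem~\ref{thm3} shows that, as $K\to\infty$, this region is exactly the trade-off between the fraction of the library sent by an informed data center and the traffic from the caches.
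\end{remark}

\begin{remark}
Our lower bounds use the fact that the placement is truly random. If it is generated from a short seed known to the user, then \eqref{known} applies.
\end{remark}

\begin{remark}
Several ingredients are borrowed. Pairwise sums are used in \cite{SJ,WBU}, and nested binning against noisy side information in \cite{ZC}. The random partition in Section~\ref{block} follows \cite{Kadhe,Sadeh,Shanbhag}, and decoding a sum from linear syndromes follows \cite{KM}. The file-by-file argument in Section~\ref{convb} adapts the induction of \cite{SJ}. The number $1/(1+c)$ is a strong data processing constant \cite{AG}. The closely related hypercontractivity of the binary erasure channel is analyzed in \cite{NW}, and we evaluate $c$ only to be self-contained. Lemma~\ref{lexp} is a quantitative form, for erasures, of the finiteness of the CEO error exponent \cite{BZV}.
\end{remark}

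\section{Achievability Scheme}\label{ach}

All the schemes use one source coding result. Fix $\eta>0$. Let $G$ be a uniformly random binary matrix with $LB$ columns and $\lceil(1+\eta)LB\rceil$ rows, and let $G_\alpha$ consist of its first $\lceil(\alpha+\eta)LB\rceil$ rows. We call $G_\alpha X$ the \emph{$\alpha$-syndrome} of a string $X$, and the remaining part of $GX$ its \emph{refinement}. The user draws $G$ independently of $\theta$ and sends it to the data center. With probability tending to one, $GX$ determines $X$.

\begin{lemma}[\cite{CW,Csiszar}]\label{lcode}
Let $X$ consist of $L$ independent uniform packets, and let $N$ encoders observe independently erased copies of $X$. Fix a test channel with parameters $(\delta,R)$. For all large $L$, there are fixed-length encodings, called \emph{descriptions}, of total length at most $(R+\eta)LB$ bits, such that $X$ can be decoded from the descriptions and $G_\delta X$ with error probability tending to zero.
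\end{lemma}

\begin{proof}
By the Berger--Tung inner bound for the CEO problem (\cite[Theorem~1, Lemma~1 and Remark~1]{CW}), for some block length $\ell$ there are encoders of total length at most $(R+\eta/2)\ell B$ that leave conditional entropy at most $(\delta+\eta/2)\ell B$ in a block. Apply them block by block. Slepian--Wolf coding with a random linear map \cite{Csiszar} then recovers $X$.
\end{proof}

Each scheme uses Lemma~\ref{lcode} a number of times that does not depend on $L$. Hence \eqref{rel} follows from Fano's inequality, and we omit $\eta$ from the rates. We will often take $U_n=E_n$ for $m$ caches and leave the others silent. If packets are kept with probability $p$, this test channel has
\begin{align}\label{full}
\delta=(1-p)^m,\qquad R=1-\delta+mh(p)/B .
\end{align}
We may also add dummy files. The user draws them and their placement, and includes in each query the dummy content of that database. This preserves \eqref{blind}--\eqref{priv}, and anything that depends only on dummy files need not be downloaded.

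\subsection{Pairwise Sums}

Split each file into $K$ equal segments. For each $k$ independently, the user labels the segments of $W_k$ as $W_{k,1},\dots,W_{k,K}$ in a uniformly random order. The data center is told the labels. It returns the $\delta$-syndrome of every segment, and the refinement of $W_{k,j}+W_{j,k}$ for every $k<j$. The caches are told only the positions of $W_{1,\theta},\dots,W_{K,\theta}$, and they return descriptions of these segments.

The query to the data center does not involve $\theta$. Each cache sees one independent uniform segment of each file. The scheme is therefore private.

By Lemma~\ref{lcode}, the user decodes $W_{k,\theta}$ for all $k$. For $k\ne\theta$, subtracting the refinement of $W_{k,\theta}$ from that of the sum completes $GW_{\theta,k}$. Thus all of $W_\theta$ is recovered, and
\begin{align}\label{pair}
\Db\le K\delta+\frac{K-1}2(1-\delta)+R=K-\frac{K-1}2(1-\delta)+\kappa .
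\end{align}
If $K>1+2c$, then by \eqref{cdef} some test channel using one cache has $\kappa<\frac{K-1}2(1-\delta)$. Hence $\Db<K$, which is the achievability part of Theorem~\ref{thm1}.

\subsection{Sums over Blocks}\label{block}

Fix a test channel with $R>0$, and let $s=\lfloor\sqrt{K/R}\rfloor$. Add dummy files so that the total number of files is $K'=(s+1)\lceil K/(s+1)\rceil$.

The user draws a uniform $s$-subset $S$ of $[K']$, independently of $\theta$, and asks the caches to describe each file in $S$. The user then forms a block of $s+1$ files by adding $\theta$ to $S$ if $\theta\notin S$, and by adding a uniformly chosen other file if $\theta\in S$. The remaining files are partitioned uniformly into blocks of size $s+1$. The data center receives the unordered partition. It returns the $\delta$-syndrome of each file and the refinement of the sum of each block.

In both cases, the block of $\theta$ is uniform among the $(s+1)$-sets containing $\theta$. The partition is therefore uniform for every $\theta$, and the scheme is private. The user decodes the files in $S$. If $\theta\notin S$, the user removes them from the sum of their block and obtains $GW_\theta$. The cost is at most
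\begin{align}
K\delta+\Big\lceil\frac K{s+1}\Big\rceil+sR\le K\delta+2\sqrt{KR}+1 .
\end{align}
Use \eqref{full} with $m=M$ and $p=\mu$. Since $K\bmu^M\le K\bmu^N+1$, this gives the upper bound in \eqref{sqrt}.

\subsection{Sums over a Tree}

The block scheme loses a factor $\sqrt{\log K}$ because every file in $S$ must be described almost completely. We avoid this by asking for sums of files. Only short sums will need to be described accurately.

Let $K$ be large. Choose $s=2^m$ such that $\sigma=s\sqrt{\gamma/K}$ lies in $[1/\sqrt2,\sqrt2)$, and add dummy files to reach $K'=s\lceil K/s\rceil$ files. Set
\begin{align}
\alpha_j=\frac{2\gamma4^j}K,\quad \lambda_j=\ln\frac1{\alpha_j}\quad(0\le j<m),\qquad \alpha_m=1 .
\end{align}
The $\alpha_j$ are increasing, since $\alpha_{m-1}=\sigma^2/2<1$. For a set $S$ of files, write $\Sigma_S=\sum_{k\in S}W_k$.

\emph{Data center.} The user sends a uniformly random ordering of the files, independent of $\theta$. For $0\le j\le m$, cut this ordering into consecutive runs of $2^j$ files, called the nodes of level $j$. Each node of level $j\ge1$ is the union of two sibling nodes of level $j-1$. For each node $S$ of level $0$, the data center returns $G_{\alpha_0}\Sigma_S$. For each node $S$ of level $j\ge1$, it returns the part of $G_{\alpha_j}\Sigma_S$ that is not in $G_{\alpha_{j-1}}\Sigma_S$. By linearity and induction on $j$, the user obtains $G_{\alpha_j}\Sigma_S$ for every node $S$ of level $j$. With $\alpha_{-1}=0$, the download is
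\begin{align}\label{t0}
K'\sum_{j=0}^m\frac{\alpha_j-\alpha_{j-1}}{2^j}=K'\Big(\frac1s+\sum_{j<m}\frac{\alpha_j}{2^{j+1}}\Big)=\frac Ks+\gamma\sum_{j<m}2^j+O(1).
\end{align}

\emph{Caches.} Let $P_j$ be the node of level $j$ that contains $\theta$. For $j<m$, let $S_j$ be $P_j$ with probability $2^j/K'$, and the sibling of $P_j$ otherwise. The node $P_j$ is uniform among the $2^j$-sets that contain $\theta$, and its sibling is uniform among those that do not. Hence $S_j$ is a uniform $2^j$-set for every $\theta$.

Put $p_j=\mu^{2^j}$. Assign a separate group of $\lceil\lambda_j/p_j\rceil$ caches to each level $j<m$, and tell that group only the set $S_j$. This is private, and it uses $N_K=2^{O(\sqrt K)}$ caches in all.

A cache can compute a packet of $\Sigma_{S_j}$ whenever it holds all $2^j$ summands. The caches of group $j$ therefore have independently erased copies of $\Sigma_{S_j}$, with retention probability $p_j$. They describe these copies using \eqref{full}. This leaves $\delta\le e^{-\lambda_j}=\alpha_j$. Since $h(p)\le\min\{1,p\log(e/p)\}$, the rate is
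\begin{align}\label{t1}
R\le1+\frac{\lambda_j\log(e/p_j)+1}B=\gamma2^j\lambda_j+O(\log K).
\end{align}

\emph{Decoding.} The user knows $G\Sigma_{P_m}$, and hence $\Sigma_{P_m}$. For $j=m-1,\dots,0$, Lemma~\ref{lcode} gives $\Sigma_{S_j}$. Then $\Sigma_{P_j}$ is either $\Sigma_{S_j}$ or $\Sigma_{P_{j+1}}+\Sigma_{S_j}$. The last step gives $\Sigma_{P_0}=W_\theta$.

\emph{Cost.} Write $j=m-i$, so that $\lambda_j=(2i-1)\ln2-2\ln\sigma$. Add \eqref{t0} and \eqref{t1}, and extend the sum, whose terms are positive, to all $i\ge1$. Up to $O(\log^2K)$, the cost is at most
\begin{align}
\frac Ks+\gamma s\sum_{i\ge1}2^{-i}\big(1+(2i-1)\ln2-2\ln\sigma\big)=\sqrt{\gamma K}\Big(\frac1\sigma+\sigma(1+3\ln2-2\ln\sigma)\Big).
\end{align}
As $-\sigma\ln\sigma\le1-\sigma$, the last factor is at most $\frac1\sigma+2+(3\ln2-1)\sigma$. This function is convex, and it is below $4.24<3\sqrt2$ at both ends of $[1/\sqrt2,\sqrt2]$. This proves \eqref{tree}.

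\subsection{Informed Data Center}

Fix a test channel, and let $F_{n,k}$ be the description of file $k$ by DB$_n$. The user draws a uniform $v\in\mathbb F_2^K$, sends $v$ to every cache, and sends $v+e_\theta$ to the data center, where $e_\theta$ is the $\theta$th unit vector. As in \cite{Chor}, each query is uniform.

Cache $n$ returns $\sum_kv_kF_{n,k}$. An informed data center can compute every $F_{n,k}$. It returns $\sum_k(v+e_\theta)_kF_{n,k}$ for each $n$, together with the $\delta$-syndromes of all $K$ files. The user obtains every $F_{n,\theta}$ by subtraction and decodes $W_\theta$ by Lemma~\ref{lcode}. This achieves $(D_0,D_{\mathrm c})=(K\delta+R,R)$. Taking \eqref{full} with $m=M$ and $p=\mu$ gives the upper bound in \eqref{logK}.

\section{Converse Proof}\label{conv}

We first relate the sensitivity of an answer to the entropy that it spends on the placement.

\begin{lemma}\label{lnoise}
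If $n\ge1$ and $Y$ is a function of $Z_n$, then
\begin{align}\label{noise}
H(Y|W)\ge\sum_bI(Y;Z_{n,b}|W)\ge c\sum_bI(Y;W_b|W_{-b}).
\end{align}
\end{lemma}

\begin{proof}
We have $H(Y|W)=I(Y;Z_n|W)$, and the $Z_{n,b}$ are independent given $W$. This gives the first inequality. Given any value of $W_{-b}$, the pair $(W_b,Z_{n,b})$ is distributed as $(V,E_1)$, and $W_b-Z_{n,b}-Y$ is a Markov chain. Apply \eqref{cdef} and average over $W_{-b}$.
\end{proof}

\subsection{Blind Data Center}\label{convb}

Define the sensitivity to file $j$ and its average by
\begin{align}
y_j=\frac1{LB}\sum_{n=1}^N\ \sum_{b\in\{j\}\times[L]}I(A_n;W_b|W_{-b},Q_n),\qquad y=\frac1K\sum_{j=1}^Ky_j .
\end{align}
By \eqref{priv}, these do not depend on $\theta$. Relabel the files so that $y_1\ge\dots\ge y_K$. For $0\le n\le N$, let
\begin{align}
a_{n,j}=\frac1{LB}I(A_n;W_j|W_{1:j-1},Q_n),
\end{align}
which does not depend on $\theta$ either. Expand $a_{n,j}$ over the packets of file $j$. Since the packets are independent, conditioning on all other packets can only increase each term. Hence $\sum_{n\ge1}a_{n,j}\le y_j$, and by the ordering of the files,
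\begin{align}\label{tail}
\sum_{j>k}\sum_{n\ge1}a_{n,j}\le(K-k)y .
\end{align}
Next, write $H(A_n|Q_n)=I(A_n;W|Q_n)+H(A_n|W,Q_n)$, and apply Lemma~\ref{lnoise} for each value of $Q_n$, $n\ge1$. This gives
\begin{align}\label{split}
D\ge\sum_{k=1}^K\sum_{n=0}^Na_{n,k}+cKy .
\end{align}

Now let $\theta=k$, and write $Q=Q^{[k]}$ and $A=A_{0:N}^{[k]}$. The answers are independent given $(W,Q)$, because the caches are filled independently and the data center is blind. Also, by \eqref{blind}, the distribution of $(A_n,W)$ given $Q$ depends only on $Q_n$. Therefore,
\begin{align}
I(A;W_{k:K}|W_{1:k-1},Q)&=H(A|W_{1:k-1},Q)-\sum_{n=0}^NH(A_n|W,Q_n)\notag\\
&\le\sum_{n=0}^NI(A_n;W_{k:K}|W_{1:k-1},Q_n)=LB\sum_{n=0}^N\sum_{j\ge k}a_{n,j}.\label{up}
\end{align}
On the other hand, \eqref{rel} gives
\begin{align}
I(A;W_{k:K}|W_{1:k-1},Q)&=I(A;W_k|W_{1:k-1},Q)+I(A;W_{k+1:K}|W_{1:k},Q)\notag\\
&\ge LB-o(L)+LB\sum_{j>k}a_{0,j},\label{down}
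\end{align}
where we kept only $A_0$ in the second term. The terms $a_{0,j}$ with $j>k$ cancel between \eqref{up} and \eqref{down}. With \eqref{tail}, we obtain $\sum_na_{n,k}\ge1-(K-k)y-o(1)$. This sum is also nonnegative. Substituting in \eqref{split},
\begin{align}
\Db\ge\min_{y\ge0}f(y),\qquad f(y)=\sum_{i=0}^{K-1}(1-iy)^++cKy .
\end{align}

The function $f$ is convex and piecewise linear. It has $f(0)=K$ and initial slope $K(c-\frac{K-1}2)$. If $K\le1+2c$, its minimum is $K$, which is the converse part of Theorem~\ref{thm1}. Otherwise, the minimum is at a breakpoint $y=1/m$, and
\begin{align}\label{lbm}
\Db\ge\min_{1\le m\le K-1}\Big(\frac{m+1}2+\frac{cK}m\Big)\ge\frac12+\sqrt{2cK}.
\end{align}
The remaining bound $\Db\ge K\bmu^N$ in \eqref{sqrt} follows from $\Db\ge\Di$ and the next subsection.

\subsection{Informed Data Center}

By privacy, the $K$ possible retrievals can be run with one common query to the data center. Draw $Q_0$. For each $k$, draw $Q_{1:N}^{[k]}$ from its conditional distribution given $Q_0^{[k]}=Q_0$. Let $S$ be the collection of all these queries, independent of $(W,\mathcal H)$. All $K$ retrievals use the same files and placement, so they share the answer $A_0$.

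Put $Y_n=(A_n^{[1]},\dots,A_n^{[K]})$ and $Y=(Y_1,\dots,Y_N)$. By \eqref{rel}, $H(W|A_0,Y,S)=o(L)$. Hence
\begin{align}\label{dprime}
\delta':=\frac{H(W|Y,S)}{KLB}\le\frac{D_0}K+o(1).
\end{align}
The $Y_n$ are independent given $(W,S)$. Using the first inequality in \eqref{noise},
\begin{align}
KLB\,D_{\mathrm c}\ge H(Y|S)&=I(Y;W|S)+\sum_{n=1}^NH(Y_n|W,S)\notag\\
&\ge KLB(1-\delta')+\sum_{n=1}^N\sum_bI(Y_n;Z_{n,b}|W,S).\label{rate}
\end{align}

We now pass to one packet, as in \cite{CW}. Choose a position $b$ uniformly, and set $V=W_b$, $E_n=Z_{n,b}$, $T=(b,W_{-b},S)$ and $U_n=Y_n$. This is a test channel. It has $\delta\le\delta'$, because $H(W|Y,S)\ge\sum_bH(W_b|W_{-b},Y,S)$. By \eqref{rate}, it also has $1-\delta'+\kappa\le D_{\mathrm c}$. Time-sharing with the test channel in which $U$ is constant raises $\delta$ to $\delta'$ without increasing $\kappa$. The resulting test channel has parameters $\delta'$ and $R\le D_{\mathrm c}$. Together with \eqref{dprime}, this shows that $(D_0/K,D_{\mathrm c})\in\mathcal R_N$ in the limit, and \eqref{ceo} follows.

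Every test channel has $\delta\ge H(V|E)/B=\bmu^N$, so $\Di\ge K\bmu^N$. For the logarithmic bound, we need an estimate that does not depend on $N$. Below, $d(\cdot\|\cdot)$ is the binary divergence, and all divergences are in nats.

\begin{lemma}\label{lexp}
Every test channel satisfies $\delta\ge\frac18e^{-2\kappa/\gamma}$.
\end{lemma}

\begin{proof}
Let $P$ be the distribution of $(T,V,U)$. Let $P'$ be the distribution obtained when every $U_n$ is generated from $(*,T)$ instead of $(E_n,T)$. We first show that $D(P'\|P)\le\kappa/\gamma$.

Fix $n$, $T=t$ and $V=x$, and let $\rho(u)=P'(U_n=u|t)/P(U_n=u|x,t)\in[0,1/\bmu]$. Given also $U_n=u$, the probability under $P$ that $E_n=*$ is $\bmu\rho(u)$. With expectations under $P(\cdot|x,t)$, the contribution to $I(U_n;E_n|V,T)$, in nats, is $\mathbb E\,d(\bmu\rho\|\bmu)$. The contribution to $D(P'\|P)$ is $\mathbb E[\rho\ln\rho-\rho+1]$. It therefore suffices to show that
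\begin{align}
g(\rho)=d(\bmu\rho\|\bmu)-(\rho\ln\rho-\rho+1)\ln\frac1\mu\ge0 .
\end{align}
We have $g(0)=g(1)=g'(1)=0$. Also, $\rho g''(\rho)=\frac{\bmu}{1-\bmu\rho}-\ln\frac1\mu$ is increasing, and it is positive at $\rho=1$. So for some $\rho_0<1$, the function $g$ is concave on $[0,\rho_0]$ and convex on $[\rho_0,1/\bmu]$. It is nonnegative on the second interval, and hence on the first.

Now let $\mathcal E$ be the event that $P(V|U,T)\le1/(q/2+1)$. At most $q/2$ symbols can have a larger posterior probability. Under $P'$, the packet $V$ is uniform and independent of $(U,T)$, so $P'(\mathcal E)\ge\frac12$. By data processing,
\begin{align}
\frac\kappa\gamma\ge d\big(P'(\mathcal E)\|P(\mathcal E)\big)\ge\frac12\ln\frac1{P(\mathcal E)}-\ln2 .
\end{align}
Thus $P(\mathcal E)\ge\frac14e^{-2\kappa/\gamma}$. Finally, $H(V|U,T)\ge P(\mathcal E)\log(q/2+1)\ge P(\mathcal E)B/2$.
\end{proof}

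Since $R\ge\kappa$, \eqref{ceo} and Lemma~\ref{lexp} give
\begin{align}
\Di\ge\min_{\kappa\in\mathbb R}\Big(\frac K8e^{-2\kappa/\gamma}+\kappa\Big)=\frac\gamma2\Big(1+\ln\frac K{4\gamma}\Big).
\end{align}
This completes the proofs of Theorems~\ref{thm2} and~\ref{thm3}.

\subsection{Evaluation of $c$}

The following lemma supplies the remaining statements of Theorem~\ref{thm1}.

\begin{lemma}
For every $B$, we have $(1-1/q)\gamma\le c\le\gamma$. For $B=1$, we have $c=\min\{\bmu/\mu,\gamma\}$.
\end{lemma}

\begin{proof}
We work in nats, so that $\gamma=\ln(1/\mu)/\ln q$.

\emph{Upper bounds.} Let $U_1=1$ with probability $t$ when $E_1$ equals a fixed symbol of $\mathbb F_2^B$, and let $U_1=0$ otherwise. The outcome $1$ has probability $t\mu/q$. It contributes $(t\mu/q)\ln q$ to $I(U_1;V)$, and $(t\mu/q)\ln(1/\mu)$ to $I(U_1;E_1|V)$. The outcome $0$ contributes $O(t^2)$ to both. Letting $t\to0$ gives $c\le\gamma$. For $B=1$, \eqref{weak} gives $c\le\bmu/\mu$.

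\emph{A sufficient condition.} Let $0<\beta\le\gamma$. We claim that $c\ge\beta$ if
\begin{align}\label{prod}
\prod_x\big(r_x^{-\beta}-\mu\big)\ge\bmu^q
\end{align}
for all positive $(r_x)_{x\in\mathbb F_2^B}$ with average $1$. The factors are positive, since $r_x<q$ and $q^{-\beta}\ge\mu$.

Fix a value $u$ of $U_1$, and put $r_x=q\,\mathbb P(V=x|u)$ and $a=\mathbb P(E_1=*|u)$. Given $u$ and $E_1=*$, the packet is uniform, so $\mathbb P(E_1=*|x,u)=a/r_x$. The quantities $I(U_1;V)$ and $I(U_1;E_1|V)$ are the averages over $u$ of
\begin{align}
J=\frac1q\sum_xr_x\ln r_x\qquad\text{and}\qquad J'=\frac1q\sum_xr_x\,d(a/r_x\|\bmu),
\end{align}
respectively. If some $r_x=0$, then $a=0$ and $J'=\ln(1/\mu)\ge\beta\ln q\ge\beta J$. Otherwise, define $t_x$ by $\mu+\bmu e^{t_x}=r_x^{-\beta}$. Condition \eqref{prod} says that $\sum_xt_x\ge0$. The inequality $d(p\|\bmu)\ge pt-\ln(\mu+\bmu e^t)$ then gives $J'\ge\frac aq\sum_xt_x+\beta J\ge\beta J$. This proves the claim.

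\emph{General $B$.} Choose $\beta$ so that $q^\beta=\frac1q+(1-\frac1q)\frac1\mu$. Then $\beta\le\gamma$, and $\beta\ge(1-1/q)\gamma$ by the inequality of arithmetic and geometric means. The function $\psi(r)=r(1-\mu r^\beta)$ is concave, with $\psi(1)=\psi(q)=\bmu$. Hence $\psi\le\bmu$ on $(0,1]$ and $\psi\ge\bmu$ on $[1,q]$. The function
\[
\ln\frac{r^{-\beta}-\mu}{\bmu}+\frac{\beta(r-1)}{\bmu}
\]
vanishes at $r=1$ and has derivative $\beta(1/\bmu-1/\psi(r))$. It is therefore nonnegative on $(0,q]$. Summing it over $r=r_x$ gives \eqref{prod}.

\emph{The case $B=1$, $\mu\le\frac12$.} Take $\beta=\gamma\ge1$, so that $\mu=2^{-\beta}$. Write the two values $r_x$ as $2/(1+s)$ and $2/(1+1/s)$. By the Cauchy--Schwarz inequality and $(1+ts)(1+t/s)\ge(1+t)^2$,
\begin{align}
\big((1+s)^\beta-1\big)\big((1+1/s)^\beta-1\big)&=\beta^2\int_0^1(1+ts)^{\beta-1}dt\int_0^1(1+t/s)^{\beta-1}dt\notag\\
&\ge\Big(\beta\int_0^1(1+t)^{\beta-1}dt\Big)^2=(2^\beta-1)^2 .
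\end{align}
Multiplying by $\mu^2$ gives \eqref{prod}.

\emph{The case $B=1$, $\mu>\frac12$.} Take $\beta=\bmu/\mu$, which satisfies $\beta\le\gamma<1$. Write the two values as $1\pm z$. After multiplication by $(1+\beta)(1-z^2)^\beta$, condition \eqref{prod} becomes
\begin{align}
1+\beta-(1+z)^\beta-(1-z)^\beta+(1-\beta)(1-z^2)^\beta\ge0 .
\end{align}
With $b_j=|\binom\beta j|$, the left side equals $\sum_{j\ge1}\big(2b_{2j}-(1-\beta)b_j\big)z^{2j}$. Every coefficient is nonnegative, because
\begin{align}
\frac{2b_{2j}}{b_j}=\prod_{i=j}^{2j-1}\Big(1-\frac\beta i\Big)\ge1-\beta\sum_{i=j}^{2j-1}\frac1i\ge1-\beta .
\end{align}
In both cases the lower bound meets one of the two upper bounds.
\end{proof}

\section{Conclusion}

We studied single-round PIR from a data center and independently filled uncoded caches whose contents are unknown to the user. With a blind data center, caching lowers the cost exactly when $K>1+2c$, and the best cost over all $N$ is of order $\sqrt K$. With an informed data center, a CEO problem determines the cost within a factor of $2$, and the best cost over all $N$ is of order $\log K$. Both behaviors differ from the limit $1$ that is attained when the user knows the placement.

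We have not determined the exact constants in these two laws. It also remains open whether the factor $\sqrt{\log K}$ in the blind upper bound is needed for polynomially many caches, whether its $O(\sqrt K)$ excess over $K(1-\mu)^N$ is needed for fixed $N$, and how much several rounds of queries can save.

\end{document}
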